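# Minimax Active Estimation of F-Measures Needs No Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the $F_\alpha$-measure of a model can be estimated from $n$ actively chosen labels, when the label probabilities lie in an arbitrary known convex set. The best instances to label depend on the unknown value of the measure, which suggests that sampling should adapt to the labels. In terms of worst-case error it need not. One fixed instrumental distribution and one ratio estimator come within a factor 41 of every adaptive procedure, for every pool, budget and class skew. The same holds, with a factor depending only on $k$, for every linear combination of $k$ generalized risks. This covers the area under the ROC curve, macro-averaged measures, and differences between models. A modulus of continuity characterizes the optimal error. The factor must grow with $k$, and it is unbounded for the Matthews correlation coefficient.

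## 1 Introduction

Suppose that a model has to be evaluated on a pool of unlabeled instances, and that labels are expensive. Sawade, Landwehr and Scheffer [13] proposed to draw the instances from an instrumental distribution that is fixed in advance. They derived the distribution that minimizes the asymptotic variance of one particular estimator of the $F_\alpha$-measure. It depends on the unknown label probabilities and on the unknown measure itself, and they substitute the model's predictions for both. Later methods revise the distribution as labels arrive [8, 11].

This leaves two questions. What error can be guaranteed on a finite budget, given imperfect knowledge of the label probabilities? And how much is lost by fixing the distribution in advance? We answer both up to constant factors whenever that knowledge takes the form of a convex set.

Let $\mathcal X$ be a finite pool with known test distribution $p$, and let $\mathcal Y$ be a finite label set. As in [13], each query at $x$ returns an independent draw from the conditional $\eta(\cdot|x)$. We assume only that $\eta$ belongs to a known compact convex set $\mathcal C$. For instance, $\mathcal C$ may require that $\eta$ be close to the model in a norm or an $f$-divergence, that it be monotone in the model's score or Lipschitz in the features, or that the model be calibrated on given groups. Such requirements can be combined freely.

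A *generalized risk* [13] with weight $w$ and loss $\ell$ is the ratio

$$G(\eta)=\frac{A(\eta)}{B(\eta)}=\frac{\sum_{x,y}p(x)\eta(y|x)\,w(x,y)\,\ell(x,y)}{\sum_{x,y}p(x)\eta(y|x)\,w(x,y)}. \tag{1}$$

For a binary classifier $f$, the $F_\alpha$-measure has $w=\alpha f(x)+(1-\alpha)y$ and $w\ell=f(x)y$. More generally, a *$k$-term measure* is a function

$$G=\sum_{j=1}^k\frac{A_j}{B_j}, \tag{2}$$

where $A_j,B_j$ are linear forms on $\mathbb R^{\mathcal X\times\mathcal Y}$ and $B_j>0$ on $\mathcal C$. Affine forms are included, because $\sum_{x,y}p(x)\eta(y|x)=1$.

**Proposition 1.** *Provided that they are defined throughout $\mathcal C$, the $F_\alpha$-measure and Cohen's kappa are one-term measures, the area under the ROC curve (AUC) is a two-term measure, and the macro-averaged $F_\alpha$-measure over $k$ classes is a $k$-term measure. The difference between two models has twice as many terms.*

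*Proof.* Kappa equals $(\text{accuracy}-e)/(1-e)$, where $e=\sum_y\Pr[f=y]\Pr[Y=y]$ is linear in $\eta$. For the AUC, let $r(x)$ be the $p$-mass of the instances scored below $x$, with ties counted half, and let $\pi=\Pr[Y=1]$. Then $\mathbb E[r|Y=1]=\pi/2+(1-\pi)\mathrm{AUC}$ and $\mathbb E[r|Y=0]=\pi(1-\mathrm{AUC})+(1-\pi)/2$. Hence $\mathrm{AUC}=\mathbb E[r+\frac12|Y=1]-\mathbb E[r|Y=0]$. The other claims are immediate. □

An *adaptive* procedure chooses each of its $n$ queries using all earlier labels and internal randomness. A *static* procedure draws its queries independently from one distribution $q$. Both may use any estimator $\hat G$. We compare

$$R_n^{\rm ad}=\inf_{\text{adaptive}}\ \sup_{\eta\in\mathcal C}\ \mathbb E_\eta\big[(\hat G-G(\eta))^2\big]^{1/2} \tag{3}$$

with the corresponding infimum $R_n^{\rm st}\ge R_n^{\rm ad}$ over static procedures. Throughout, *error* means root mean squared error.

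## 2 Active Estimation through the Modulus of Continuity

Call $\eta,\eta'\in\mathcal C$ *$\delta$-close* if

$$h_x(\eta,\eta')=1-\sum_y\sqrt{\eta(y|x)\eta'(y|x)}\le\delta\quad\text{for all }x\in\mathcal X. \tag{4}$$

Each $h_x$ is jointly convex. Let $\omega(\delta)$ be the largest value of $|G(\eta)-G(\eta')|$ over $\delta$-close pairs. The first lemma is Le Cam's two-point bound.

**Lemma 1** (Lower Bound). *If $\eta,\eta'$ are $\frac1{2n}$-close, every adaptive procedure has error at least $|G(\eta)-G(\eta')|/4$ at one of them. Hence $R^{\rm ad}_n\ge\frac14\omega(\frac1{2n})$. For a static procedure it suffices that $\sum_xq(x)h_x(\eta,\eta')\le\frac1{2n}$.*

The second lemma adapts the duality argument of Juditsky and Nemirovski [6]. The sampling distribution arises as a Lagrange multiplier.

**Lemma 2** (Linear Forms). *Let $\delta>0$, and let $L,\Phi$ be linear forms such that*

$$|L(\eta)-L(\eta')|\le\Phi(\eta)+\Phi(\eta')\quad\text{for all $\delta$-close pairs.} \tag{5}$$

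*Then there are a distribution $q$, a number $c$ and a function $\varphi$ such that, for all $\eta\in\mathcal C$ and $(x,y)\sim q(x)\eta(y|x)$,*

$$|c+\mathbb E\varphi(x,y)-L(\eta)|\le\Phi(\eta),\qquad \mathbb E\varphi(x,y)^2\le2\Phi(\eta)^2/\delta. \tag{6}$$

Both lemmas are proved in the appendix. Given $m$ pairs $(L_l,\Phi_l)$ that satisfy Equation 5, we can sample from the mixture $q=\frac1m\sum_lq_l$ of their distributions and reweight. Since $q_l/q\le m$, the estimates

$$\hat L_l=c_l+\frac1n\sum_{i=1}^n\frac{q_l(x_i)}{q(x_i)}\varphi_l(x_i,y_i)\quad\text{satisfy}\quad\mathbb E(\hat L_l-L_l(\eta))^2\le\Big(1+\frac{2m}{n\delta}\Big)\Phi_l(\eta)^2. \tag{7}$$

The task is therefore to reduce a nonlinear measure to a bounded number of linear forms. The obstacle is that its denominators may vary over arbitrarily many orders of magnitude within $\mathcal C$, and each scale might call for a different distribution.

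The reduction rests on one observation. Extend $G$ by Equation 2 to the convex cone $\Gamma=\{s\zeta:s>0,\ \zeta\in\mathcal C\}$, where it is invariant under scaling. If $\eta,\eta'$ are $\delta$-close, then by convexity so are $(\eta+s\zeta)/(1+s)$ and $(\eta'+s\zeta)/(1+s)$. Consequently,

$$|G(\eta+z)-G(\eta'+z)|\le\omega(\delta)\quad\text{for all }z\in\Gamma\cup\{0\}. \tag{8}$$

### 2.1 Optimal Sampling Distribution

Let $G=A/B$ have minimum $t_-$ and maximum $t_+>t_-$ on $\mathcal C$; a constant $G$ needs no labels. The forms $U=A-t_-B$ and $V=t_+B-A$ are nonnegative on $\mathcal C$, and $G=(t_+U+t_-V)/(U+V)$. Given estimates $\hat U,\hat V$ with positive parts $\hat U_+,\hat V_+$, put

$$\hat G=\frac{t_+\hat U_++t_-\hat V_+}{\hat U_++\hat V_+}, \tag{9}$$

with $\hat G=t_-$ if the denominator vanishes. Write $\hat G=(1-r)t_-+rt_+$, where $r\in[0,1]$. Then $(1-r)\hat U_+-r\hat V_+=0$, whereas $(1-r)U-rV=A-\hat GB$. Subtracting gives

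$$B(\eta)\,|\hat G-G(\eta)|\le\max\{|\hat U-U(\eta)|,\,|\hat V-V(\eta)|\}. \tag{10}$$

---

**Algorithm 1** Minimax Active Estimation of a Generalized Risk

**input** Forms $A,B$, class $\mathcal C$, budget $n$.

1. Set $\delta=\frac1{2n}$. Compute $t_-$, $t_+$, $U$ and $V$.
2. Let $\kappa$ be the maximum of $\frac{L(\eta)-L(\eta')}{B(\eta)+B(\eta')}$ over $L\in\{U,V\}$ and $\delta$-close pairs.
3. Apply Lemma 2 to $U$ and to $V$, with $\Phi=\kappa B$. Let $q^*$ be the average of the two distributions.
4. Draw $n$ instances independently from $q^*$ and query their labels.
5. Compute $\hat U,\hat V$ by Equation 7 and **return** $\hat G$ from Equation 9.

---

Steps 1 to 3 involve only convex programs and linear-fractional programs over convex sets.

**Theorem 1** (Optimal Sampling Distribution). *For every one-term measure, every compact convex $\mathcal C$ and every $n\ge1$, Algorithm 1 has error at most $10.25\,\omega(\frac1{2n})$ throughout $\mathcal C$. Hence*

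$$\tfrac14\,\omega\big(\tfrac1{2n}\big)\le R_n^{\rm ad}\le R_n^{\rm st}\le10.25\,\omega\big(\tfrac1{2n}\big)\le41\,R_n^{\rm ad}.$$

The proof is in the appendix.

### 2.2 Sums of Generalized Risks

Theorem 1 cannot be applied term by term, because terms may cancel. The difference between two similar models can be far easier to estimate than the performance of either one. Nevertheless, the conclusion persists.

**Theorem 2** (Optimal Sampling for $k$-Term Measures). *There are constants $C_k=2^{O(k^3)}$ with the following property. For every $k$-term measure, every compact convex $\mathcal C$ and every $\delta>0$, there is a distribution $q^*$ such that, for every $n$, some estimator based on $n$ independent draws from $q^*$ has error at most*

$$C_k\sqrt{1+\tfrac1{n\delta}}\ \omega(\delta)$$

*throughout $\mathcal C$. Hence*

$$\tfrac14\,\omega\big(\tfrac1{2n}\big)\le R_n^{\rm ad}\le R_n^{\rm st}\le2C_k\,\omega\big(\tfrac1{2n}\big)\le8C_k\,R_n^{\rm ad}.$$

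The proof, given in the appendix, restricts Equation 8 to rays, where it bounds a rational function of one variable. Contour integrals then separate the terms into groups whose denominators are comparable throughout $\mathcal C$. Each group is equivalent to a few linear forms.

The theorem also settles when active estimation is more accurate than passive estimation, a question that [13] studied empirically.

**Corollary 1** (Active versus Passive). *Let $p$ have full support. Define $\omega_p$ like $\omega$, but under the constraint $\sum_xp(x)h_x\le\delta$. Up to factors depending only on $k$, the minimax error under sampling from $p$ is $\omega_p(\frac1{2n})$, and the minimax error under active sampling is $\omega(\frac1{2n})$.*

*Proof.* Regard a passive draw as the only instance of a new pool, with label set $\mathcal X\times\mathcal Y$ and conditional $p(x)\eta(y|x)$. The modulus of this problem is $\omega_p$. Apply Theorem 2 to both problems. □

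### 2.3 Model-Based Sampling Distribution

The solution has a closed form when the model's probabilities are correct up to a constant factor. Let $\mathcal Y=\{0,1\}$, let $\mu(x)=p(y=1|x;\theta)$ be the model's prediction, and let $\sigma^2=\mu(1-\mu)$. Let $G_\theta$ and $B_\theta>0$ be the $F_\alpha$-measure and its denominator under the model, and put $d(x)=f(x)-(1-\alpha)G_\theta$.

**Corollary 2** (Optimal Sampling for $F_\alpha$). *Let $\mathcal C=\{\eta:|\eta(1|x)-\mu(x)|\le\sigma^2(x)/2\text{ for all }x\}$ and*

$$S_n=\frac1{B_\theta}\sum_xp(x)\,|d(x)|\min\Big\{\sigma^2(x),\frac{\sigma(x)}{\sqrt n}\Big\}.$$

*Then $S_n/12\le R^{\rm ad}_n\le R_n^{\rm st}\le11S_n$. The upper bound is attained with*

$$q^*(x)\propto p(x)\,|d(x)|\,\sigma(x)\,\mathbf 1[\sigma^2(x)\ge1/n], \tag{11}$$

*or without any labels if the right-hand side vanishes identically.*

*Proof.* Identify $\eta$ with $\eta(1|\cdot)$. For $L_t=A-tB$ and $d_t=f-(1-\alpha)t$ we have $L_t(\eta)-L_t(\mu)=\sum_xp\,d_t(\eta-\mu)$. The forms $A$, $B$ and $B-(1-\alpha)A$ have nonnegative coefficients, so on $\mathcal C$ each lies between $\frac12$ and $\frac32$ times its value at $\mu$. Therefore $|d_t|\le3|d|$ for all $t\in G(\mathcal C)$.

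For the lower bound take $\eta=\mu+\frac12\operatorname{sign}(d)\min\{\sigma^2,\sigma/\sqrt n\}$. Then $h_x(\eta,\mu)\le(\eta-\mu)^2/(2\sigma^2)\le\frac1{8n}$ wherever $\sigma>0$, and $G(\eta)-G_\theta\ge S_n/3$. Apply Lemma 1.

For the upper bound estimate $L_t$, for $t=t_\pm$, by

$$L_t(\mu)+\frac1n\sum_{i=1}^n\frac{p(x_i)}{q^*(x_i)}d_t(x_i)(y_i-\mu(x_i)).$$

The bias is at most $\frac32\sum_{\sigma^2<1/n}p|d|\sigma^2$. Since $\mathbb E[(y-\mu)^2|x]\le\frac32\sigma^2$, the variance is at most $\frac{27}{2n}(\sum_{\sigma^2\ge1/n}p|d|\sigma)^2$. Both $\hat U$ and $\hat V$ thus have mean squared error at most $\frac{27}2(B_\theta S_n)^2$. By Equation 10, that of $\hat G$ is at most $108S_n^2$. □

Equation 11 is a square-root rule like that of [13], but it has a cutoff that depends on the budget. Section 3 shows that the cutoff matters.

### 2.4 Confidence Intervals

**Corollary 3** (Optimal Interval Width). *Let $0<\rho<1/16$ and $n\ge\lceil8\ln(1/\rho)\rceil$. Suppose that an adaptive procedure with $n$ queries yields an interval of half-width $r$ that covers a $k$-term measure with probability at least $1-\rho$ throughout $\mathcal C$. Then a static procedure does so with half-width at most $50C_kr$.*

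*Proof.* Let $\delta=\ln(1/\rho)/(8n)$. By the proof of Lemma 1, the transcripts under a $\delta$-close pair have affinity at least $(1-\delta)^n\ge\rho^{1/4}>2\sqrt\rho$. A test with both error probabilities at most $\rho$ would force the affinity to be at most $2\sqrt\rho$, by Cauchy–Schwarz. Hence $\omega(\delta)\le2r$.

Apply Theorem 2 with this $\delta$ to each of $b=\lceil8\ln(1/\rho)\rceil$ blocks of $\lfloor n/b\rfloor\ge1/(144\delta)$ draws. By Markov's inequality, each estimate is within $25C_k\omega(\delta)$ of $G$ with probability at least $3/4$. By Hoeffding's inequality, so is their median with probability at least $1-e^{-b/8}\ge1-\rho$. □

## 3 Case Studies

We examine the role of class skew, and then show that each assumption of Theorem 2 is needed.

**Effect of class skew.** Let $\alpha=\frac12$ and take the class of Corollary 2 with two instances. The first has mass $\pi$, $f=1$ and $\mu=\frac34$. The second has $f=0$ and $\mu=\pi/n$. Then $S_n=O(n^{-1/2})$ uniformly in $\pi$.

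The distribution of [13, Corollary 2], computed from the model, gives the two instances weights of order $\pi$ and $\sqrt{\pi/n}$. As $\pi\to0$ with $n$ fixed, it returns nothing but negative labels of the second instance, with probability tending to one. In this limit, every estimator based on it has worst-case error at least an absolute constant, however large $n$ is.

**Effect of convexity.** Take $n\ge2$, a uniform pool of $2^n-1$ ordered instances, and the $2^n$ deterministic threshold labelings. Binary search finds the precision of $f\equiv1$ exactly, whereas $R_n^{\rm st}>0$. On the convex hull of this class, which consists of all monotone conditionals, Theorem 1 applies.

**Effect of the number of terms.** Adaptivity helps to find out which of many subpopulations has few positives.

**Proposition 2.** *For each $k\ge2$ there is a convex class on which the sum of the recalls in $k$ subpopulations satisfies $\liminf_{n\to\infty}R_n^{\rm st}/R_n^{\rm ad}\ge\sqrt k/23$.*

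**Effect of the measure.** The $F_\alpha$-measure is a weighted harmonic mean of precision and recall. Theorem 1 fails for their geometric mean, and for another common function of the confusion matrix.

**Proposition 3.** *There is $c>0$ such that, for infinitely many $n$, some pool, classifier and convex class satisfy $R_n^{\rm st}\ge c(\ln n)^{1/4}R_n^{\rm ad}>0$. This holds both for the geometric mean of precision and recall and for the Matthews correlation coefficient.*

Both propositions are proved in the appendix. In the example behind Proposition 3, the measure is a monotone function of a single linear form. Having convex level sets is therefore not enough for Theorem 1.

## 4 Related Work

Fixed instrumental distributions were derived for risks in [12] and for generalized risks in [13]; see also [16]. Marchant and Rubinstein [8] adapt the distribution and prove asymptotic guarantees. Poms et al. [11] alternate sampling with recalibration. These works study particular estimators, and do not bound the finite-budget error of arbitrary procedures from below.

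Characterizing minimax error by a Hellinger modulus is due to Donoho and Liu [4]. For linear functionals and a given experiment, Juditsky and Nemirovski [6] and Polyanskiy and Wu [10] obtain constant factors by convex duality. Lemma 2 is a variant of their argument. Choosing a distribution over experiments by a max-min problem goes back to Chernoff [3].

The closest result on ratios is that of Juditsky and Nemirovski [7]. For a given experiment, they estimate linear-fractional and other "$N$-convex" functionals by bisection, with a sample overhead that grows with the number of bisection steps. Optimizing the design for each of their tests would give an adaptive procedure. Theorem 1 dispenses with both bisection and adaptivity. Sums of ratios are in general not $N$-convex, and to our knowledge Theorem 2 is new even for a single experiment.

That adaptivity does not help for linear problems on symmetric convex sets is a classical theme of information-based complexity [1, 9]. Tao [15] obtains exact results of this kind for a common Bernoulli mean observed through several channels. Chen and Rakhlin [2] bound the minimax error of general interactive problems; their upper bounds use adaptive algorithms and lose at least logarithmic factors.

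Lemma 3 below is a classical type of growth estimate for rational functions [5]. The new steps are the reductions from Equation 8 to linear forms, in the proof of Theorem 1 and in Lemmas 4 and 5.

## 5 Conclusions

On every convex class of conditionals, the minimax error of actively estimating an $F_\alpha$-measure equals $\omega(\frac1{2n})$ up to an absolute constant, and a distribution fixed before any label is seen attains it. The result extends to every linear combination of a bounded number of generalized risks. It does not extend to the Matthews correlation coefficient.

The guarantees concern the worst case over a known class, with independent labels for repeated queries. Adaptive procedures can still be better at individual conditionals. Our constant for $k\ge2$ is far too large for numerical use, and the true growth of the factor, between $\sqrt k$ and $2^{O(k^3)}$, remains open.

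## Appendix

### Proof of Lemma 1

Let $P,P'$ be the laws of the transcript, including the random seed, under $\eta,\eta'$. Their *affinity* is $\int\sqrt{dP\,dP'}$. Given the seed and the history, the next query is the same under both laws. For a $\delta$-close pair, each query therefore multiplies the affinity by at least $1-\delta$, and the affinity is at least $(1-\delta)^n$. For a static procedure it equals $(1-\sum_xq(x)h_x)^n$. Under either hypothesis of the lemma it is at least $\frac12$. Hence

$$\tfrac12|G(\eta)-G(\eta')|\le\int\big(|\hat G-G(\eta)|+|\hat G-G(\eta')|\big)\sqrt{dP\,dP'}.$$

By Cauchy–Schwarz, the right-hand side is at most the sum of the two errors. □

### Proof of Lemma 2

Let $F(\eta,\eta')=L(\eta)-L(\eta')-\Phi(\eta)-\Phi(\eta')$. Its maximum over $\mathcal C^2$ under the convex constraints $h_x\le\delta$ is at most zero. Pairs with $\eta=\eta'$ are strictly feasible. By Lagrange duality there are $\lambda_x\ge0$ with

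$$F\le\sum_x\lambda_x(h_x-\delta)\quad\text{on }\mathcal C^2. \tag{12}$$

Put $\lambda=\sum_x\lambda_x$. Taking $\eta=\eta'$ shows that $\lambda\le2\Phi(\eta)/\delta$ for every $\eta\in\mathcal C$. If $\lambda=0$, take $\varphi=0$, any $q$, and any $c$ between $\max(L-\Phi)$ and $\min(L+\Phi)$.

Otherwise let $q(x)=\lambda_x/\lambda$, and write $\mathbb E_\eta$ for expectation under $q(x)\eta(y|x)$. For $g\in\mathbb R^{\mathcal X\times\mathcal Y}$ define

$$K(g;\eta,\eta')=F(\eta,\eta')+\tfrac\lambda2\big(\mathbb E_\eta[e^{-g}-1]+\mathbb E_{\eta'}[e^g-1]\big).$$

Since $\inf_t(ae^{-t}+be^t)=2\sqrt{ab}$, Equation 12 gives $\inf_gK\le-\lambda\delta<0$ on $\mathcal C^2$. The function $K$ is continuous, convex in $g$, and affine on the compact convex set $\mathcal C^2$. By the minimax theorem [14], a single $g$ satisfies $K\le0$ on all of $\mathcal C^2$. As $K$ is the sum of a function of $\eta$ and a function of $\eta'$, there is $c$ such that, for all $\eta\in\mathcal C$,

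$$L(\eta)-\Phi(\eta)+\tfrac\lambda2\mathbb E_\eta[e^{-g}-1]\ \le\ c\ \le\ L(\eta)+\Phi(\eta)-\tfrac\lambda2\mathbb E_\eta[e^g-1].$$

Let $\varphi=\lambda g/2$. The inequalities $e^{\pm g}-1\ge\pm g$ give the first claim. Comparing the outer expressions and using $e^g+e^{-g}-2\ge g^2$ gives $\mathbb E_\eta\varphi^2\le\lambda\Phi(\eta)\le2\Phi(\eta)^2/\delta$. □

### Proof of Theorem 1

Write $\omega=\omega(\delta)$. Fix a $\delta$-close pair and $t\in\{t_-,t_+\}$. Let $a,a'$ be the values of $A-tB$ at $\eta,\eta'$, and let $b,b'$ be those of $B$. For every $s>0$ there is $z\in\Gamma$ with $G(z)=t$ and $B(z)=s$. Equation 8 therefore gives

$$\Big|\frac a{b+s}-\frac{a'}{b'+s}\Big|\le\omega\quad\text{for all }s\ge0,$$

that is, $|ab'-a'b+s(a-a')|\le\omega(b+s)(b'+s)$. Combining this with the case $s=0$ yields

$$|a-a'|\le\omega\Big(b+b'+s+\frac{2bb'}s\Big).$$

The choice $s=\sqrt{2bb'}$ gives $|a-a'|\le(1+\sqrt2)\,\omega\,(b+b')$. Thus $\kappa\le(1+\sqrt2)\omega$.

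By Equation 7 with $m=2$ and $n\delta=\frac12$, both $\hat U$ and $\hat V$ have mean squared error at most $9\kappa^2B(\eta)^2$. By Equation 10, the error of $\hat G$ is at most $\sqrt{18}\,\kappa\le10.25\,\omega$. Lemma 1 completes the proof. □

### Proof of Theorem 2

For $J\subseteq\{1,\dots,k\}$ and $u,u'\in\Gamma$, let

$$G_J=\sum_{j\in J}\frac{A_j}{B_j},\qquad\Delta_J(u,u')=\sup_{z\in\Gamma\cup\{0\}}|G_J(u+z)-G_J(u'+z)|.$$

Along a ray with direction $z\in\Gamma$, partial fractions give

$$Q(s):=G_J(u+sz)-G_J(u'+sz)=\sum_{\nu=1}^{2|J|}\frac{\gamma_\nu}{s+a_\nu}. \tag{13}$$

Each $j\in J$ contributes two fractions, with $a_\nu$ equal to $B_j(u)/B_j(z)$ and $B_j(u')/B_j(z)$. The constant terms $A_j(z)/B_j(z)$ cancel. We have $|Q|\le\Delta_J(u,u')$ on $[0,\infty)$.

**Lemma 3** (Growth). *Let $Q(s)=\gamma_0+\sum_{\nu=1}^N\gamma_\nu/(s+a_\nu)$ with all $a_\nu>0$, and let $|Q|\le\varepsilon$ on $[0,\infty)$. If $r>0$ and no $a_\nu$ lies in $(r/4,4r)$, then $|Q|\le3^N\varepsilon$ on the complex circle $|s|=r$.*

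*Proof.* The function $Q(\xi^2)\prod_\nu\frac{\xi-i\sqrt{a_\nu}}{\xi+i\sqrt{a_\nu}}$ has no pole in the closed upper half-plane or at infinity. Its modulus is at most $\varepsilon$ on the real line, and hence on the half-plane by the maximum principle. Every $s$ with $|s|=r$ is $\xi^2$ for some $\xi$ in that half-plane. There, each factor of the product has modulus at least $|\sqrt r-\sqrt{a_\nu}|/(\sqrt r+\sqrt{a_\nu})\ge\frac13$. □

Put $T=2^{11k^2}$ and $\Lambda=T^k$. Call $J$ *coherent* if $\max_{\mathcal C}(B_i/B_j)\le\Lambda\min_{\mathcal C}(B_i/B_j)$ for all $i,j\in J$. Singletons are coherent. In the next lemma it is essential that the partition does not depend on $u,u'$.

**Lemma 4** (Splitting). *If $J$ is not coherent, it has a partition into nonempty sets $J_1,J_2$ such that, for all $u,u'\in\Gamma$,*

$$\max\{\Delta_{J_1}(u,u'),\Delta_{J_2}(u,u')\}\le2k\,9^k\,\Delta_J(u,u').$$

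*Proof.* We first choose the partition. There are $z',z''\in\Gamma$ such that the largest and smallest of the numbers $B_j(z')/B_j(z'')$, $j\in J$, differ by a factor above $T^k$. Two consecutive ones then differ by a factor at least $T$. After rescaling $z''$, we obtain a partition in which these numbers are at most $1$ on $J_1$ and at least $T$ on $J_2$. For $\tau\in[1,T]$ let $z_\tau=z'+\tau z''$. Then

$$\frac{B_i(z_\tau)}{\tau B_i(z'')}\in[1,2]\quad(i\in J_1),\qquad\frac{B_j(z_\tau)}{B_j(z')}\in[1,2]\quad(j\in J_2). \tag{14}$$

Next fix $u,u'$ and consider Equation 13 with $z=z_\tau$. Color each fraction by the part to which its term belongs. There are $4|J_1||J_2|\le k^2$ pairs of differently colored fractions. By Equation 14, the quotient of the two values $a_\nu$ in such a pair, with color 2 in the numerator, is within a factor 2 of a constant multiple of $\tau$. It can thus lie in $(\frac1{16},16)$ only when $\log_2\tau$ lies in a certain interval of length 10. Since $\log_2T>10k^2$, we can choose $\tau$ so that differently colored values $a_\nu$ always differ by a factor at least 16.

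Order the fractions by increasing $a_\nu$, and let $P_l=\sum_{\nu>l}\gamma_\nu/a_\nu$. Then $P_0=Q(0)$ and $P_{2|J|}=0$. If the color changes between $l$ and $l+1$, the mean of $Q$ over the circle $|s|=4a_l$ is $P_l$. Indeed, $1/(s+a)$ has mean $1/a$ when its pole is outside the circle and mean $0$ when it is inside. Lemma 3 gives $|P_l|\le9^k\Delta_J(u,u')$ for such $l$.

Now $G_{J_1}(u)-G_{J_1}(u')$ is the sum of $\gamma_\nu/a_\nu$ over the fractions of color 1. These form at most $k$ maximal runs, and the sum over each run is a difference of two of the $P_l$ just bounded. Hence

$$|G_{J_1}(u)-G_{J_1}(u')|\le2k\,9^k\Delta_J(u,u'),$$

and likewise for $J_2$. Apply this to every pair $(u+z,u'+z)$ and use $\Delta_J(u+z,u'+z)\le\Delta_J(u,u')$. □

For coherent $J$, let $B_J$ be one of its denominators. After rescaling each pair $(A_j,B_j)$, we may assume that $B_J\le B_j\le\Lambda B_J$ on $\Gamma$. Define a seminorm on $\mathbb R^{\mathcal X\times\mathcal Y}$ through directional derivatives:

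$$\|v\|_J=\sup\{|\partial_vG_J(z)|:z\in\Gamma,\ B_J(z)=1\}.$$

It is finite by compactness. By homogeneity, $|\partial_vG_J(z)|\le\|v\|_J/B_J(z)$ on all of $\Gamma$.

**Lemma 5** (Linearization). *Let $J$ be coherent, $u,u'\in\Gamma$ and $\beta=\max\{B_J(u),B_J(u')\}$. Then*

$$\frac{|G_J(u)-G_J(u')|}{3^{k+1}\Lambda}\ \le\ \frac{\|u-u'\|_J}\beta\ \le\ 4\Lambda\,9^k\,\Delta_J(u,u').$$

*Proof.* For the right inequality, take $z\in\Gamma$ with $B_J(z)=1$ in Equation 13. All $a_\nu$ are at most $\Lambda\beta$. Lemma 3 therefore bounds $|Q|$ by $9^k\Delta_J(u,u')$ on the circle $|s|=4\Lambda\beta$. The mean of $sQ(s)$ over this circle is

$$\sum_\nu\gamma_\nu=\lim_{s\to\infty}s\big(G_J(z+u/s)-G_J(z+u'/s)\big)=\partial_{u-u'}G_J(z).$$

Taking the supremum over $z$ proves the claim.

For the left inequality, assume by symmetry that $B_J(u')=\beta$, and let $z=\beta u/B_J(u)$. Then $G_J(u+sz)=G_J(u)$, so $Q(s)=G_J(u)-G_J(u'+sz)$. This function has at most $k$ poles, located at $-B_j(u')/B_j(z)\le-1/\Lambda$. For $s>0$ we have $B_J\ge s\beta$ on the segment from $u+sz$ to $u'+sz$, so $|Q(s)|\le\|u-u'\|_J/(s\beta)$.

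Put $r=1/(3\Lambda)$. The function $s\mapsto Q(s+r)$ is bounded by $3\Lambda\|u-u'\|_J/\beta$ on $[0,\infty)$, and its poles lie in $(-\infty,-4r]$. Lemma 3, evaluated at $s=-r$, gives the required bound on $|Q(0)|$. □

We now prove the theorem. Repeated use of Lemma 4 partitions $\{1,\dots,k\}$ into coherent groups. By Equation 8, each group $J$ satisfies $\Delta_J(\eta,\eta')\le M\omega(\delta)$ for all $\delta$-close pairs, where $M=(2k9^k)^k$.

The seminorm $\|\cdot\|_J$ vanishes on the common kernel of the $A_j,B_j$ with $j\in J$. It thus induces a norm on a quotient space of dimension at most $2|J|$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. These functionals are linear forms $L_{J,l}$ with

$$\max_l|L_{J,l}(v)|\le\|v\|_J\le\sum_l|L_{J,l}(v)|.$$

By the right inequality of Lemma 5, each $L_{J,l}$ satisfies Equation 5 with $\Phi=4\Lambda9^kM\omega(\delta)B_J$. There are at most $2k$ forms in total; if there are none, $G$ is constant. Let $q^*$ be the mixture of their distributions from Lemma 2, and compute $\hat L_{J,l}$ by Equation 7.

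For each group choose $\hat\eta_J\in\mathcal C$ to minimize $\sum_l|L_{J,l}(\hat\eta_J)-\hat L_{J,l}|$, and output $\hat G=\sum_JG_J(\hat\eta_J)$. Since the true $\eta$ is a candidate,

$$\|\hat\eta_J-\eta\|_J\le2\sum_l|\hat L_{J,l}-L_{J,l}(\eta)|.$$

The left inequality of Lemma 5 then gives

$$|\hat G-G(\eta)|\le2\cdot3^{k+1}\Lambda\sum_{J,l}\frac{|\hat L_{J,l}-L_{J,l}(\eta)|}{B_J(\eta)}.$$

By Equation 7 and Minkowski's inequality, the error is at most

$$48k\,27^k\Lambda^2M\sqrt{1+4k/(n\delta)}\ \omega(\delta).$$

This is the claimed bound with $C_k=96k^{3/2}27^k\Lambda^2M=2^{O(k^3)}$. Setting $\delta=\frac1{2n}$ and using Lemma 1 gives the remaining inequalities. □

### Proof of Proposition 2

Subpopulation $j$ has two instances of equal mass, with $f=1$ and $f=0$. Their probabilities of a positive label are $u_j$ and $v_j$. With $b_j=u_j+v_j$, the recall is $r_j=u_j/b_j$. Let $\mathcal C$ be defined by $b_j\le1$ and $\sum_j(1-b_j)\le1-k^{-2}$. In particular, $b_j\ge k^{-2}$.

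*Static procedures.* Some subpopulation $j$ has $q$-mass at most $1/k$. Let $n\ge k^3$ and $t=k^{3/2}/(2\sqrt n)$. Compare $(u_j,v_j)=k^{-2}(\frac12,\frac12)$ with $k^{-2}(\frac12+t,\frac12-t)$, keeping all other probabilities at $\frac12$. Then $\sum_xq(x)h_x\le2t^2/k^3=\frac1{2n}$. Lemma 1 gives $R_n^{\rm st}\ge k^{3/2}/(8\sqrt n)$.

*An adaptive procedure.* First query every instance $\lfloor\sqrt n\rfloor$ times, and form estimates $\tilde b_j\in[k^{-2},1]$. By Hoeffding's inequality they have relative error $o(1)$ outside an event of probability $o(1/n)$, uniformly on $\mathcal C$. Divide the remaining queries so that each instance of subpopulation $j$ receives $n_j\propto\tilde b_j^{-1/2}$. From these labels compute the empirical frequencies $\hat u_j,\hat v_j$ and $\hat r_j=\hat u_j/(\hat u_j+\hat v_j)$, with $0/0=0$.

Given the first stage, the $\hat r_j$ are independent. As in Equation 10, $\mathbb E(\hat r_j-r_j)^2\le1/(n_jb_j)$. The identity

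$$b_j(r_j-\hat r_j)=(1-r_j)(u_j-\hat u_j)-r_j(v_j-\hat v_j)+(r_j-\hat r_j)(b_j-\hat u_j-\hat v_j)$$

and Cauchy–Schwarz bound the bias by $1/(n_jb_j)$. The mean squared error of $\sum_j\hat r_j$ is therefore at most $(2+o(1))W^2/n$, where $W=\sum_jb_j^{-1/2}$. Since $W$ is convex, it is maximized at a vertex of the simplex of feasible $(b_j)$, so $W\le2k$. Thus $R_n^{\rm ad}\le(\sqrt8+o(1))k/\sqrt n$, and $8\sqrt8<23$ proves the claim. □

### Proof of Proposition 3

Fix an integer $N\ge1$, and put $\varepsilon=4^{-N}$ and $n=64^N$. Two instances $x_+,x_-$ have mass $\frac12$ each, with $f(x_+)=1$ and $f(x_-)=0$. Further instances $x_0,\dots,x_N$ have mass zero; by uniform continuity of the measures, sufficiently small positive masses work as well. The class is given by

$$\eta(1|x_+)=\frac\zeta{4n},\qquad\eta(1|x_-)=0,\qquad\eta(1|x_j)=\frac12+\frac{2^{j-N}\zeta_j}8,$$

where $\varepsilon\le\zeta\le1$ and $|\zeta_j-\zeta|\le2^j\varepsilon\zeta$. These constraints are linear, and they imply $\eta(1|x_j)\in[\frac12,\frac34]$.

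The geometric mean of precision and recall is $t=\sqrt{\zeta/(4n)}$. The Matthews coefficient is $t/\sqrt{2-t^2}$, a bi-Lipschitz function of $t\in[0,1]$. It therefore suffices to prove the gap for estimating $\sqrt\zeta$. Lemma 1 shows that $R_n^{\rm ad}>0$.

*An adaptive procedure.* Spending $n/2$ queries on $x_j$ and clipping to $[\varepsilon,1]$ estimates $\zeta$ with error at most $\varepsilon(6\cdot2^{-j}+2^j\zeta)$. Do this first with $j=0$, which yields $\tilde\zeta$ with error at most $7\varepsilon$. Because $\zeta,\tilde\zeta\ge\varepsilon$, both $\mathbb E[\tilde\zeta/\zeta]$ and $\mathbb E[\zeta/\tilde\zeta]$ are at most 8.

Repeat with the $j$ for which $4^{-j}\le\tilde\zeta<4^{1-j}$, and return the square root of the result. Given $\tilde\zeta$, the error for $\sqrt\zeta$ is at most

$$\varepsilon\Big(6\sqrt{\tilde\zeta/\zeta}+2\sqrt{\zeta/\tilde\zeta}\Big).$$

Hence $R_n^{\rm ad}\le8\sqrt8\,\varepsilon$.

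*Static procedures.* Fix $q$ and let $l=\lfloor\log_{16}N\rfloor$. For $i\in\{1,\dots,N\}$ put $\zeta=4^{-i}$ and $\zeta'=\zeta+2^{l-i}\varepsilon\le2\zeta$. Let $\eta'$ have parameter $\zeta'$ and all $\zeta_j=\zeta'$. Let $\eta$ have parameter $\zeta$, with $\zeta_j=\zeta$ for $j<i+l$ and $\zeta_j=\zeta'$ for $j\ge i+l$. Both belong to $\mathcal C$.

We have $h_{x_+}\le\frac1{4n}$ and $h_{x_j}\le4^{j+l-i}/(24n)$ for $j<i+l$. All other $h_x$ vanish. Since

$$\sum_{i=1}^N\ \sum_{j<i+l}q(x_j)\,4^{j+l-i}\le\frac{16^l}3\le N,$$

some $i$ satisfies $\sum_xq(x)h_x\le\frac1{2n}$. For this $i$,

$$\sqrt{\zeta'}-\sqrt\zeta\ge2^l\varepsilon/3\ge N^{1/4}\varepsilon/6.$$

Lemma 1 gives $R_n^{\rm st}\ge N^{1/4}\varepsilon/24$. As $N=\log_{64}n$, the claim follows. □
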